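# How Many Bids Does a Mobile User Need? Federated Learning Auctions in Wireless Cellular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the federated learning (FL) auction of Le et al., each mobile user sends the base station (BS) a list of bids. A bid names a bundle of sub-channels and antennas, a local accuracy and an energy cost. We ask how long the list must be when welfare is compared with the optimum over all bundles, including those nobody named. We first prove that the value of a bundle approaches its maximum according to an inverse square-root law. As a result, one bid per user secures a constant fraction of the optimal welfare in equilibrium. The answer changes if the choice of bundles must be a dominant strategy. With $N$ users, deterministic auctions then need $\Theta(\log N)$ bids, while auctions with lotteries need $\Theta(\log^*N)$, where $\log^*$ is the iterated logarithm. More precisely, $2\log^*N+O(1)$ bids give nearly optimal welfare when bundles are small relative to the cell, and $\log^*N-O(1)$ bids are necessary for any constant fraction.

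## I. Introduction

FL lets mobile users train a common model while their data stay on their devices. Training costs energy, so the users have to be paid. Uploading model updates also occupies sub-channels and antennas, which the BS has to ration. Le et al. [1] treat both problems with one auction. Each user computes its minimal energy cost for several bundles and submits one bid per bundle. The BS accepts at most one bid from each user.

However, [1] leaves the number of bids and the choice of bundles to the users, and measures welfare against the best combination of the submitted bids. This choice matters. A user who names only large bundles is expensive to serve in a crowded cell, and a user who names only small ones wastes energy in an empty cell. The user does not know which case applies.

In this paper, we determine how many bids are needed. Suppose that no user may hold more than a fraction $1/H$ of either resource, and let $\Lambda=N/H$. Our contributions are the following.

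- From the side of the users, we prove that multiplying a bundle by $\lambda$ divides the gap to the user's highest value by at least $\sqrt\lambda$ (Lemma 1). One well-chosen bid per user then gives $\frac13(1-\frac1H)$ of the optimal welfare. Every equilibrium without understated costs gives $\frac16(1-\frac1H)$ (Theorem 1). Without the energy model, a constant fraction needs $\Omega(\log\Lambda)$ bids even from obedient users (Proposition 2).
- From the side of the BS, we design a polynomial-time auction that is truthful in expectation. For every $\eta>0$, it obtains $(1-\eta)(1-\frac2H)$ of the optimum with $2\log^*\Lambda+O_\eta(1)$ bids per user (Theorem 2).
- We prove that every truthful auction that guarantees a fraction $\rho$ needs at least $\log^*\Lambda-\log^*(1/\rho)-5$ bids (Theorem 3). For deterministic truthful auctions with $k$ bids, the best fraction is $\Theta(\Lambda^{-1/k})$, with absolute constants (Proposition 1 and Theorem 4).

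Section II reviews earlier work, and Section III gives the model. Section IV explains how users choose their bids. Section V presents the auctions, and Section VI proves the lower bounds. Section VII concludes.

## II. Related Works

Our energy model is that of [1], which uses the iteration bounds of [2]. The authors of [3], [4] gave truthful approximation schemes for multi-unit auctions whose bidders are each described by $k$ bids. There, $k$ is a property of the valuations. Here a user has a value for every bundle, and $k$ limits what it may submit.

The closest question was studied by Hübner and Hug [5] for electricity auctions. They bound the welfare lost to a limit on package bids in terms of the quality of price forecasts, assuming price-taking bidders and equilibrium prices. We assume none of these. Limits on bits rather than bids are studied in [6] for one item, and recently in [7] for dominant-strategy combinatorial auctions. The equilibria of other restricted bid formats are studied in [8], [9].

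Several of our tools are known. The greedy auction with critical payments comes from [10], and our equilibrium argument follows the method of [11]. Proposition 1 runs the Vickrey–Clarke–Groves (VCG) mechanism on a fixed catalogue, as in [3], [12]. Our lottery auction runs VCG over lotteries, as in [13]. It borrows from Dobzinski and Dughmi [14] the idea of steering the optimum toward structured bundles by awarding them with slightly higher probability. Their aim was a short running time. Nested grids with rapidly growing spacings are familiar from range-query data structures [15].

Different from these works, we obtain the order of the number of bids under three incentive requirements. To our knowledge, the square-root law and the separation between $1$, $\log^*N$ and $\log N$ bids are new.

## III. System Model

### A. Computation and Communication Models

The BS has $B$ sub-channels and $A$ antennas. Fix an integer $H$ with $3\le H\le N$. The admissible bundles form the set
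$$X=\{(b,a)\in\mathbb Z^2:\ 1\le b\le B/H,\ 2\le a\le A/H\},$$
which we assume is nonempty. As in [1], a user with channel gain $h$ and transmit power $p$ obtains on $x=(b,a)$ the rate
$$r(x,p)=bW\log_2\Big(1+\frac{(a-1)ph}{bWN_0}\Big).$$
Here $W$ is the sub-channel bandwidth and $N_0$ is the noise density.

Again as in [1], a user with local accuracy $\varepsilon$ is charged for $C/(1-\varepsilon)$ global iterations. Each consists of $\ln(1/\varepsilon)$ local iterations of $c$ CPU cycles and one upload of $\sigma$ bits. The total number of cycles and the total upload time are
$$Z(\varepsilon)=\frac{cC\ln(1/\varepsilon)}{1-\varepsilon},\qquad Y=\frac{C\sigma}{(1-\varepsilon)\,r(x,p)}.$$

An operating point consists of an accuracy $\varepsilon\in\mathcal E$, a clock frequency $f\in[f^{\min},f^{\max}]$ and a power $p\in(0,p^{\max}]$. It is feasible on $x$ if $Z/f+Y\le T_{\max}$, and its energy cost is $\zeta Zf^2+pY$. The interval $\mathcal E$ is closed in $(0,1)$. It may be all of $(0,1)$, as in problem P1 of [1], or one point, as in problem P3. The private parameters $(c,\zeta,h,\mathcal E,f^{\min},f^{\max},p^{\max})$ form the user's *device*.

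### B. Values and Social Welfare

The satisfaction of the BS is a public concave function $\chi(\varepsilon)$. In [1] it is linear. We define the value of a bundle by
$$v(x)=\max\{\chi(\varepsilon)-\zeta Zf^2-pY:\ (\varepsilon,f,p)\text{ is feasible on }x\}.$$
The deadline makes the feasible set compact. If that set is empty, or if $x\notin X$, we put $v(x)=-\infty$. The rate increases in $b$ and $a$, so $v$ is nondecreasing on $X$.

The *size* of $x$ is $s(x)=\max\{b/B,a/A\}$. Every bundle of size at most $t$ is contained in
$$d(t)=(\lfloor tB\rfloor,\lfloor tA\rfloor).$$
Thus the user's highest value is $w=v(d(1/H))$. Let $\mathrm{OPT}$ be the largest total value of an allocation that gives each user at most one bundle and respects both capacities. The sizes in any such allocation sum to at most $2$.

### C. Auction Model

A bid consists of a bundle, an accuracy and a claimed cost. Its *declared value* is $\chi(\varepsilon)$ minus the claimed cost. The *true bid* on $x$ reports an accuracy and a cost that attain $v(x)$.

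**Definition 1.** In a *$k$-bid auction*, the users simultaneously submit at most $k$ bids each. The BS may then toss coins, and it accepts at most one bid per user within the capacities. A loser is paid nothing. A winner is paid $\chi(\varepsilon)$ minus a nonnegative *charge*. Utility is payment minus energy cost.

**Definition 2.** A *bidding rule* tells each user which bids to submit, as a function of its identity and its own device. An auction with such a rule has *guarantee* $\rho\in(0,1]$ if following the rule gives expected welfare at least $\rho\,\mathrm{OPT}$ for all devices. It is *truthful* if the rule prescribes true bids and maximizes each user's expected utility against all bids of the others.

Truthfulness thus covers the choice of bundles as well as the claimed costs. Finally, we write $z^+=\max\{z,0\}$ and
$$\Delta_0=1,\qquad \Delta_{j+1}=2^{\Delta_j},\qquad \log^*y=\min\{j:\Delta_j\ge y\}.$$

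## IV. Deciding the Bids of a Mobile User

### A. The Square-Root Law

Extra radio resources can shorten the uploads, or they can carry more global iterations with less local work. The proof below spends a factor $\sqrt\lambda$ on each use.

**Lemma 1.** *Let $v(x)>-\infty$, and let $\lambda$ be a positive integer with $\lambda x\in X$. Then*
$$w-v(\lambda x)\le\frac{w-v(x)}{\sqrt\lambda}.$$

*Proof.* Let $(\varepsilon_1,f_1,p_1)$ attain $v(x)$, with upload time $Y_1$. Let $(\varepsilon_2,f_2,p_2)$ attain $w$. Put $Z_i=Z(\varepsilon_i)$, $T_i=Z_i/f_i$ and $\theta=\lambda^{-1/2}$. Let $\bar\varepsilon,\bar Z,\bar T$ be the averages with weight $\theta$ on the first point and $1-\theta$ on the second.

On $\lambda x$ we use the operating point $(\bar\varepsilon,\bar Z/\bar T,p_1)$. Its frequency lies between $f_1$ and $f_2$. The function $Z(\varepsilon)=cC\sum_{j\ge0}(1-\varepsilon)^j/(j+1)$ is convex, so $Z(\bar\varepsilon)\le\bar Z$. The computing time is therefore at most $\bar T$. Since $Z^3/T^2$ is jointly convex, the computing energy is at most
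$$\zeta\bar Z^3/\bar T^2\le\theta\zeta Z_1f_1^2+(1-\theta)\zeta Z_2f_2^2.$$

We have $r(\lambda x,p_1)\ge\lambda r(x,p_1)$, because $\lambda a-1\ge\lambda(a-1)$. Also $1-\bar\varepsilon\ge\theta(1-\varepsilon_1)$. The new upload time is thus at most $Y_1/(\theta\lambda)=\theta Y_1$. The total time is at most $\theta(T_1+Y_1)+(1-\theta)T_2\le T_{\max}$, and the upload energy is at most $\theta p_1Y_1$. By concavity of $\chi$, we obtain $v(\lambda x)\ge\theta v(x)+(1-\theta)w$. ∎

### B. Deciding a Single Bid

A user with $w\le0$ does not bid. Otherwise, it finds a bundle $x'$ with the highest density $\mu=v(x')/s(x')$. If $v(x')\ge w/3$, its *anchor* is $x^0=x'$. If not, its anchor is $2x'$, or $d(1/H)$ when $2x'\notin X$. Define $u(\psi)=(v(x^0)-\psi s(x^0))^+$, with $u=0$ when $w\le0$.

**Lemma 2.** *For all $x\in X$ and $\psi\ge0$, we have $v(x)\le3u(\psi)+\frac32\psi s(x)$.*

*Proof.* We may assume $v(x)>0$. We first show that
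$$v(x^0)\ge w/3,\qquad v(x^0)/s(x^0)\ge2\mu/3.\tag{1}$$
This is clear if $v(x')\ge w/3$. Otherwise, let $\theta=1/\sqrt2$. For either choice of anchor,
$$s(x^0)\le2s(x'),\qquad v(x^0)\ge\theta v(x')+(1-\theta)w.$$
Since $w>3v(x')$, we get $v(x^0)\ge(3-2\theta)v(x')\ge\frac43v(x')$, which gives the density bound. Maximality of $\mu$ gives $v(x')\ge v(x^0)/2$. Hence $v(x^0)\ge\frac{1-\theta}{1-\theta/2}w>w/3$.

If $\psi\ge2\mu/3$, the lemma follows from $v(x)\le\mu s(x)$. Otherwise, (1) gives
$$u(\psi)\ge\frac{v(x)}3\Big(1-\frac{3\psi}{2\mu}\Big)\ge\frac{v(x)}3-\frac{\psi s(x)}2.\qquad∎$$

### C. Deciding Bids for Menus of Lotteries

In our truthful auction, the BS reserves resources for a user, who may then take a smaller bundle in exchange for a higher chance of being served. We design these options so that a few bundles contain the user's best choice for every possible reservation.

Fix an integer $g\ge1$, and put
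$$Q=4^g,\qquad L=g+\lceil\log_4\Lambda\rceil,\qquad t_l=4^{-l}/H,\qquad d_l=d(t_l).$$
A higher *level* $l$ means a smaller bundle. A *reservation* is a triple of integers $e=(m,i_1,i_2)$ with $g\le m\le L$ and $1\le i_1,i_2\le Q$. It occupies the fractions $i_1t_m$ and $i_2t_m$ of the two resources. Both are at most $1/H$. Its full bundle is
$$y(e)=(\lfloor i_1t_mB\rfloor,\lfloor i_2t_mA\rfloor),\qquad d_m\le y(e)\le d_{m-g}.$$

Let $\Delta(l)$ be the largest $\Delta_j$ that divides $l$. Define levels by
$$l_1=m,\qquad l_{r+1}=l_r+\Delta(l_r),$$
keeping those that are at most $L$. For example, $m=5$ gives $5,6,8,12,16,32,48,\dots$

Entry $r$ of the *menu* of $e$ awards the bundle $x_{e,r}$ with probability $\pi_r$, and nothing otherwise. The bundles are $x_{e,0}=y(e)$ and $x_{e,r}=d_{l_r}$ for $r\ge1$. The probabilities are
$$\pi_0=1-\frac3Q,\qquad \pi_1=1-\frac2Q,\qquad \pi_{r+1}=\pi_r+\frac{2^{-\Delta(l_r)}}Q\quad(r\ge1).\tag{2}$$

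These numbers are at most $1$. Indeed, each $\Delta_j$ divides $\Delta_{j+1}$, so $\Delta(l_r)$ is nondecreasing in $r$. The levels with $\Delta(l_r)=\Delta_j$ are consecutive multiples of $\Delta_j$, none divisible by $\Delta_{j+1}$. There are fewer than $\Delta_{j+1}/\Delta_j$ of them, and each adds $1/(Q\Delta_{j+1})$. The total added to $\pi_1$ is less than $Q^{-1}\sum_j\Delta_j^{-1}<2/Q$.

The user's value for a reservation is $\hat v(e)=\max_r\pi_rv(x_{e,r})^+$. Its bidding rule is as follows.

> **Algorithm 1: Bid Selection.** For each $e$ with $\hat v(e)>0$, choose an entry that attains $\hat v(e)$. Submit one true bid on each distinct bundle chosen.

**Lemma 3.** *Algorithm 1 submits at most $2\log^*\Lambda+3gQ^2$ bids.*

*Proof.* Assume $w>0$, and let $l^*$ be the largest $l\in\{0,\dots,L\}$ with $v(d_l)>0$. Since $4d_{l+1}\le d_l$, Lemma 1 and monotonicity give
$$v(d_l)>(1-2^{l-l^*})w\qquad(l\le l^*).\tag{3}$$
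Suppose that entry $r$ is chosen and that $l_{r+1}\le l^*$. Then entry $r+1$ is on the menu, and
$$\pi_rw\ge\pi_{r+1}v(d_{l_{r+1}})>(\pi_{r+1}-2^{l_{r+1}-l^*})w.$$
Therefore
$$2^{l_{r+1}-l^*}>\pi_{r+1}-\pi_r.\tag{4}$$
We discuss two cases.

- *Case 1: entry $0$ is chosen.* Since $v(y(e))>0$, we have $m-g\le l^*$. If $m\le l^*$, then (2) and (4) give $m>l^*-2g$. In either event, $l^*-2g<m\le l^*+g$. Let $K$ be the set of full bundles of all reservations with $m$ in this range. Then $|K|\le3gQ^2$.

- *Case 2: entry $r\ge1$ is chosen, with $\Delta(l_r)=\Delta_j$.* Then $l_r\le l^*$. If $l_r+\Delta_j\le l^*$, then (2) and (4) give $l_r>l^*-2g-2\Delta_j$. The same bound is immediate otherwise. If $l_r>l^*-2g$, then $d_{l_r}=y(l_r,1,1)$ lies in $K$. If not, $l_r$ is one of the two multiples of $\Delta_j$ in
$$(l^*-2g-2\Delta_j,\ l^*-2g].$$
Moreover, $\Delta_j\le l_r\le L-2g<\Lambda$, so $j<\log^*\Lambda$.

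Thus at most $2\log^*\Lambda$ chosen bundles lie outside $K$. ∎

## V. Auction Mechanisms Between the BS and the Users

### A. The Greedy Auction with One Bid

The BS discards bids of nonpositive declared value. It sorts the others by decreasing density, which is declared value divided by size, breaking ties by user index. It accepts bids in this order and stops at the first that does not fit. A winner is charged its critical value, the infimum of the declared values with which its bundle would win.

This rule is monotone, so the true bid is optimal for a given bundle [10]. Only the choice of the bundle is strategic.

**Theorem 1.** *If all users submit the true bids on their anchors, the welfare is at least $\frac13(1-\frac1H)\mathrm{OPT}$. For any joint distribution of devices, every Bayes–Nash equilibrium in which no user understates its cost has expected welfare at least $\frac16(1-\frac1H)\mathbb E[\mathrm{OPT}]$.*

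*Proof.* Given the bids, let $\psi\ge0$ be the least number such that the bids of density above $\psi$ use at most $1-1/H$ of each resource. We use two facts.

1. A user who submits any bid of density above $\psi$ wins, even if this is a deviation. The bids ahead of it leave at least $1/H$ of each resource free.
2. If $\psi>0$, the accepted bids of density at least $\psi$ have total size above $1-1/H$. If all such bids are accepted, this follows from the minimality of $\psi$. Otherwise, one of them did not fit, although its size is at most $1/H$.

Summing Lemma 2 over an optimal allocation gives
$$\mathrm{OPT}\le3\sum_nu_n(\psi)+3\psi.\tag{5}$$
With anchor bids, the two facts show that the welfare is at least $\sum_nu_n(\psi)+(1-1/H)\psi$. This proves the first claim.

Now consider an equilibrium with welfare $\mathrm{SW}$. A user can deviate to its anchor knowing only its own device. By the first fact, this earns at least $u_n(\psi)$. Charges are nonnegative, so $\mathbb E\sum_nu_n(\psi)\le\mathbb E[\mathrm{SW}]$. Declared values do not exceed true values, so the second fact gives $\psi\le\mathrm{SW}/(1-1/H)$. Taking expectations in (5) proves the second claim. ∎

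### B. Lottery Auction Design and Payment

Let $q_n(x)$ be the largest positive value that user $n$ declares on $x$, or $0$ if there is none.

> **Algorithm 2: The Lottery Auction.**
> 1. Compute $\hat q_n(e)=\max_r\pi_rq_n(x_{e,r})$ for all $n$ and $e$.
> 2. Give each user at most one reservation $e_n$, with $\hat q_n(e_n)>0$. Maximize $\sum_n\hat q_n(e_n)$, subject to the occupied fractions of each resource summing to at most $1$.
> 3. Let $P_n$ be the optimum of step 2 without user $n$, minus the other users' total in the chosen solution.
> 4. For each user with a reservation, take an entry $r$ attaining $\hat q_n(e_n)$. With probability $\pi_r$, accept the corresponding bid and charge $P_n/\pi_r$.

Every menu bundle fits inside its reservation, so the capacities are always respected.

### C. Approximation Ratio and Properties

**Theorem 2.** *Algorithms 1 and 2 form a truthful auction with at most $2\log^*\Lambda+3gQ^2$ bids per user and guarantee*
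$$\frac{Q-3}{Q+9}\Big(1-\frac2H\Big).$$
*A user who follows the rule never has negative utility. The BS runs in time polynomial in $N$ and $Q$.*

*Proof.* The number of bids is given by Lemma 3.

*Truthfulness.* Fix the bids of the others. Whatever user $n$ submits, its expected utility is at most
$$\hat v_n(e_n)+\sum_{n'\ne n}\hat q_{n'}(e_{n'})-\text{(optimum without $n$)},\tag{6}$$
where a missing reservation counts as $0$. Under Algorithm 1 we have $\hat q_n=\hat v_n$, and the expected utility equals (6). Step 2 then maximizes (6) over all feasible assignments. Hence no other list of bids does better.

*Individual rationality.* We have $0\le P_n\le\hat q_n(e_n)$. The charge therefore lies between $0$ and the declared value of the accepted bid.

*Welfare.* Take an optimal allocation $(x_n)$ in which all values are positive. For each $x_n$, choose the largest $m\in\{g,\dots,L\}$ with $s(x_n)\le Qt_m$. Round both of its resource fractions up to multiples of $t_m$. This gives a reservation $e_n$ with $y(e_n)\ge x_n$, so $\hat v_n(e_n)\ge(1-3/Q)v_n(x_n)$.

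If $m<L$, then $t_m<4s(x_n)/Q$. If $m=L$, then $t_m\le1/(QN)$. These reservations thus occupy at most $1+8/Q+1/Q$ of each resource.

Consider the linear program that selects each $e_n$ to an extent $z_n\in[0,1]$, uses at most $1-2/H$ of each resource, and maximizes $\sum_nz_n\hat v_n(e_n)$. The point $z_n=(1-2/H)/(1+9/Q)$ is feasible. An optimal vertex has at most two fractional coordinates, and rounding them up adds at most $2/H$ of each resource. The result is feasible in step 2 and has the claimed value. The expected welfare equals the optimum of step 2.

*Running time.* There are at most $Q^2(L+1)$ reservations. All occupied fractions are multiples of $t_L$, and $1/t_L\le4QN$. Dynamic programming over the two occupied fractions solves steps 2 and 3. ∎

### D. A Deterministic Auction

**Proposition 1.** *For every $k\ge1$, some deterministic truthful $k$-bid auction has guarantee $\Lambda^{-1/k}/6$.*

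*Proof.* Let $R=\lceil\Lambda^{1/k}\rceil$. The catalogue consists of the bundles $d(t)$ with nominal sizes $t=1/(HR^j)$, $0\le j<k$. Users bid on the catalogue bundles of positive value. The BS runs VCG subject to the nominal sizes summing to at most $1$. Truthfulness follows as in (6).

Round each size $s$ in an optimal allocation up to the next nominal size. The result is at most $\max\{Rs,R/N\}$, so the total is at most $3R$. Pack these sizes into unit bins in decreasing order. Each size divides $1$ and all larger sizes, so every bin except the last is full. The best of these at most $3R$ bins has value at least $\mathrm{OPT}/(3R)$. ∎

## VI. Lower Bounds

### A. Test Devices

In this section, the cell is large enough to serve everybody, that is, $B\ge N$ and $A\ge2N$. We also assume that some accuracy $\varepsilon_0$ satisfies
$$\chi(\varepsilon_0)>0,\qquad Y_0:=\frac{C\sigma}{(1-\varepsilon_0)W}<T_{\max}.$$

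A *test device* has $\mathcal E=\{\varepsilon_0\}$ and a fixed clock that leaves exactly $Y_0$ for uploading. Its power limit is high enough never to bind. It needs rate at least $W$. Upload energy increases with power, so it transmits at exactly this rate. Solving the rate formula for $p$ gives
$$v(x)=\alpha-\beta G(x),\qquad G(b,a)=b(2^{1/b}-1)\frac A{a-1}.$$
Every $\alpha<\chi(\varepsilon_0)$ is obtained by a choice of $\zeta$, and every $\beta>0$ by a choice of $h$. A user with $\alpha=0$ is called *inactive*.

We have $\frac12<b(2^{1/b}-1)\le1$, and $\lfloor z\rfloor-1\ge z/3$ for $z\ge2$. Two facts follow.

- **(F1)** If $H\le M\le N$, any $M$ users can all receive $d(1/M)\in X$, and $G(d(1/M))\le3M$.
- **(F2)** Every feasible allocation has $\sum_n1/G(x_n)<2$. Hence fewer than $2\gamma$ winners have $G\le\gamma$, for any $\gamma>0$.

Each proof below constructs $k+1$ disjoint windows and finds one device that must place a bid in all of them.

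### B. Auctions with Lotteries

**Theorem 3.** *Every truthful $k$-bid auction with guarantee $\rho$ satisfies*
$$k\ge\log^*\Lambda-\log^*(1/\rho)-5.$$
*This holds even if the active users differ only in their channel gains.*

*Proof.* Let $D_1$ be the least power of two with $2^{D_1}>384/\rho^2$. Then $D_1\ge16$. Put $D_{i+1}=16^{D_i}$ and
$$J_i=\Big[\frac{\rho\,2^{-D_i}}{48},\ \frac8{\rho\sqrt{D_i}}\Big],\qquad1\le i\le k+1.$$
These windows are disjoint, because $8\cdot4^{-D_i}/\rho<\rho\,2^{-D_i}/48$. Put $S=D_{k+1}$, which is a multiple of every $D_i$ in use. Suppose for contradiction that $\Lambda\ge2^S$.

Fix $\alpha\in(0,\chi(\varepsilon_0))$. For $0\le\ell\le S$, let *type* $\ell$ be the test device with
$$v(x)=\alpha(1-\varphi_\ell(x)),\qquad\varphi_\ell(x)=\frac{G(x)}{6H2^\ell}.$$
Type $\ell$ of user $n$ *misses* $J_i$ if none of its prescribed bids has $\varphi_\ell(x)\in J_i$.

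*Step 1: a consequence of truthfulness.* Fix a user and the bids of the others. Let $U_\ell$ be the expected utility of type $\ell$. Let $\Phi_\ell$ be the expected value of $\varphi_\ell$ on the bundle it wins, counting a loss as $0$. The user can abstain and charges are nonnegative, so $0\le U_\ell\le\alpha$. Type $\ell+1$ can submit the bids of type $\ell$, so $U_{\ell+1}\ge U_\ell+\alpha\Phi_\ell/2$. Summing gives
$$\sum_{\ell<S}\Phi_\ell\le2.\tag{7}$$

*Step 2: few users miss a window often.* Fix $i$, write $D=D_i$, and split $\{0,\dots,S-1\}$ into consecutive blocks of length $D$. A user is *bad* for a block if at least $\sqrt D$ of its types in that block miss $J_i$. We claim that fewer than $M=H2^j$ users are bad for the block that starts at $j$.

Otherwise, take $M$ bad users and make all others inactive. Give each of the $M$ users an independent type, uniform among its types in the block that miss $J_i$. By (F1), $\mathrm{OPT}\ge M\alpha/2$. Each active winner contributes at most $\alpha$, so the expected number of active winners is at least $\rho M/2$. None of them has $\varphi_\ell\in J_i$. There remain two cases.

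- A winner with $\varphi_\ell$ below $J_i$ has $G<6H2^{j+D}\rho\,2^{-D}/48=\rho M/8$. By (F2), there are fewer than $\rho M/4$ such winners.
- By (7) and independence, the expected $\varphi_\ell$ of each active user is at most $2/\sqrt D$. By Markov's inequality, it wins with $\varphi_\ell$ above $J_i$ with probability at most $\rho/4$.

The expected number of active winners is thus less than $\rho M/2$. This contradiction proves the claim.

*Step 3: one type meets every window.* Over all $i$ and all blocks, the number of bad users is less than
$$\sum_i2H2^{S-D_i}<H2^S\le N.$$
Some user is therefore never bad. The fraction of its types $\ell<S$ that miss some window is less than $\sum_iD_i^{-1/2}<1$. One of its types bids in all $k+1$ windows, which is impossible. Hence $\Lambda<2^{D_{k+1}}$.

Finally, $8D_{i+1}\le2^{8D_i}$, so $\log^*\Lambda\le k+1+\log^*(8D_1)$. Also $8D_1\le16\log_2(384/\rho^2)\le138/\rho$, so $\log^*(8D_1)\le\log^*(1/\rho)+4$. ∎

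### C. Deterministic Auctions

Without lotteries, a constant shift of a user's values does not change its ranking of the ways to win. An efficient device must therefore be ready to take the bundles that less efficient devices would take.

**Theorem 4.** *Every deterministic truthful $k$-bid auction has guarantee $\rho\le98\,\Lambda^{-1/k}$.*

*Proof.* Let $R=\lceil48/\rho\rceil\le49/\rho$. It suffices to show that $\Lambda<2R^k$, so suppose otherwise. For $0\le j\le k$, put
$$M_j=HR^j,\qquad J_j=(\rho M_j/4,\ 12M_j).$$
These windows are disjoint. Choose $\omega>0$ with $12\omega M_k<\chi(\varepsilon_0)$. For $\beta\in[1,2]$, let type $(j,\beta)$ be the test device with
$$v(x)=\omega(12M_j-\beta G(x)).$$

*Step 1: types with the same $\beta$ win similar bundles.* Fix user $n$ and the bids of the others, and suppose that $n$ can win with accuracy $\varepsilon_0$. Let $P(x)$ be the infimum of the charges at which it can win $x$ with that accuracy, or $+\infty$ if it cannot. Put
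$$F_n(\beta)=\max_{x\in X}\big(-\omega\beta G(x)-P(x)\big).$$
This function is a maximum of at most $|X|$ affine functions, so it has fewer than $|X|$ kinks. Away from the kinks, all maximizers have the same value of $G$.

If type $(j,\beta)$ wins, truthfulness makes its bundle a maximizer, and $12\omega M_j+F_n(\beta)\ge0$. For $j<k$, type $(k,\beta)$ can then obtain positive utility, so it also wins a maximizer. Thus, unless $\beta$ is a kink, type $(k,\beta)$ has a bid with the same $G$ as the bundle won by $(j,\beta)$. For $j=k$ this is trivial.

*Step 2: few users miss a window often.* Call $\beta$ *$j$-missing* for a user if its type $(k,\beta)$ has no bid with $G\in J_j$. We claim that fewer than $M_j$ users have infinitely many $j$-missing values.

Otherwise, take $M_j$ such users and make the others inactive. Give user $n$ the type $(j,\beta_n)$, where $\beta_n$ is drawn independently and uniformly from $M_j|X|$ of its $j$-missing values. The kinks of $F_n$ depend only on the other users. Hence $\beta_n$ is a kink with probability less than $1/M_j$, and some realization has no user at a kink.

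In that realization, (F1) gives $\mathrm{OPT}\ge6\omega M_j^2$. Each winner contributes less than $12\omega M_j$. So at least $\rho M_j/2$ winners have positive value, and these have $G<12M_j$. By (F2), one of them has $G>\rho M_j/4$. Step 1 shows that its $\beta_n$ is not $j$-missing, which proves the claim.

*Step 3: one type meets every window.* We have $\sum_jM_j\le2HR^k\le N$. Some user therefore has only finitely many $j$-missing values for every $j$. For some $\beta$, its type $(k,\beta)$ bids in all $k+1$ windows, which is impossible. ∎

### D. The Role of the Energy Model

The last result shows that diminishing returns alone cannot replace Lemma 1.

**Proposition 2.** *Suppose that active users have the concave value $v(b,a)=\sqrt{b/B}$ and the others have value $0$. Every $k$-bid auction with guarantee $\rho$, truthful or not, satisfies $\Lambda<2\lceil64/\rho^2\rceil^k$.*

*Proof.* With $M\in[H,N]$ active users, $\mathrm{OPT}\ge\sqrt{M/2}$. Winners with $b/B<\rho^2/(8M)$ contribute less than $\rho\sqrt{M/8}$ in total. Winners with $b/B\ge8/(\rho^2M)$ contribute at most $\rho\sqrt{M/8}$, because their fractions sum to at most $1$. So among any $M$ active users, one must bid in the window between these limits. Equivalently, fewer than $M$ users omit this window when active.

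Let $R=\lceil64/\rho^2\rceil$. The windows for $M=HR^j$, $0\le j\le k$, are disjoint. If $N\ge2HR^k$, some user omits none of them, which is impossible. ∎

## VII. Conclusion

This paper determined how many bids a user needs for a constant fraction of the optimal welfare in a wireless FL auction. The energy model implies a square-root law, under which one bid suffices in equilibrium. Truthfulness raises the number to $\Theta(\log^*\Lambda)$ with lotteries and to $\Theta(\log\Lambda)$ without them.

These are worst-case asymptotic results. The additive constant in Theorem 2 is large, so we do not claim that lotteries shorten the lists in cells of present size. The lower bounds use devices with fixed accuracy. They also rely on Definition 1, in which the BS can accept only a submitted bid and tosses its coins after the bidding. For auctions with lotteries, the coefficient of $\log^*\Lambda$ lies between $1$ and $2$, and its exact value remains open.
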